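# Sparse Matrix Graphical Models With Corrupted Cells

Claude

*Autonomous unpublished manuscript*

Matrix-valued data often contain wrong cells, and which cells are wrong may depend on the data. We determine the minimax rate for estimating sparse row and column precision matrices when an adversary inspects the sample and overwrites a fraction $\varepsilon$ of each row and column. In normalized squared Frobenius loss, the corruption adds a term of exact order $\varepsilon^2$ to the uncorrupted rate. This term carries no logarithm and no factor of the sparsity or dimension. The upper bound needs only bounded eigenvalues, holds for a single observed matrix, and is attained without knowing $\varepsilon$ or the sparsity. The proof rests on a dimension-free lower bound for couplings of Gaussian sign vectors. When the corrupted positions are random, a convex program attains the same rate.

KEY WORDS: Cellwise contamination; Hamming coupling; Matrix-variate normal distribution; Minimax rate; Sparsity.

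## 1. INTRODUCTION

A matrix-valued observation is assembled from many measurements, and these can fail one at a time. Three examples are typical.

- In a channel-by-time brain recording, an electrode may lose contact for a short period.
- In a table of exports by item and destination, individual entries may be misreported.
- In a table of option prices by company and maturity, quotes may be stale, especially when prices move most.

A large matrix nearly always has some wrong cells, so discarding whole observations leaves nothing to analyze. The last example also shows that the errors need not fall at random positions.

Let $X_1,\dots,X_n$ be independent $p\times q$ matrices with $\operatorname{vec}(X_t)\sim N(0,\Psi_0\otimes\Sigma_0)$. The precision matrices $\Omega_0=\Sigma_0^{-1}$ and $\Gamma_0=\Psi_0^{-1}$ describe conditional independence among rows and among columns. Suppose that they have $s_1$ and $s_2$ nonzero off-diagonal entries. Theorem 1 of Leng and Tang (2012) states that some local minimizer of a penalized likelihood satisfies
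$$
\frac{\|\hat\Omega-\Omega_0\|_F^2}{p}=O_p\Big\{\Big(1+\frac{s_1}{p}\Big)\frac{\log p}{nq}\Big\},\tag{1}
$$
and likewise for $\Gamma_0$. It assumes bounded eigenvalues, conditions on the penalty and the smallest nonzero entries, $(p+s_1)\log p=o(nq)$, and $(q+s_2)\log q=o(np)$.

Zhou (2014) and Lyu et al. (2020) obtained guarantees for computable estimators, in some regimes with $n=1$. Franks et al. (2021) gave nearly optimal bounds for the unpenalized likelihood without eigenvalue conditions. Sun and Khare (2025) identified gaps in the original proof of (1) and proved a joint rate under further conditions. Liu et al. (2025) treated elliptical distributions. In all this work, every cell follows the model.

Cellwise errors have been studied for independent vectors (Alqallaf et al. 2009). The usual remedy inserts robust pairwise covariances into the graphical LASSO (Öllerer and Croux 2015). With $N$ vectors and random positions of density $\varepsilon$, Loh and Tan (2018) proved an entrywise error of order $(\log p/N)^{1/2}+\varepsilon$. Wang and Gu (2017) retained the uncorrupted rate with about $(N/\log p)^{1/2}$ arbitrary cells per variable. When an entrywise bound is converted to the loss in (1), the corruption is paid for once per edge, which gives the term $(1+s_1/p)\varepsilon^2$.

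In this article we show that the minimax rate in the matrix model, with adversarial positions and values, is
$$
\frac1{nq}\Big(1+\frac{s_1}{p}\log\frac{ep^2}{p+s_1}\Big)+\varepsilon^2,\tag{2}
$$
truncated at one. Hence (1) can be attained without its growth and signal conditions, and on heavily corrupted data.

The main difficulty is to obtain $\varepsilon^2$ exactly. Two normal distributions are naturally compared through a quadratic form. An adversary can select the cells where its gradient is largest, and so gain a logarithmic factor in $1/\varepsilon$. We construct a substitute that has suitably bounded partial derivatives and, up to a constant, the same power.

Section 2 defines the estimators, Section 3 states the results, and Section 4 discusses their limits. The Appendix contains the proofs.

## 2. METHOD

We observe matrices $\tilde X_1,\dots,\tilde X_n$ that may depend on the clean data and the parameters in any way. Let $\varepsilon_{1i}$ be the fraction of the $nq$ cells in row $i$ that have been altered, and let $\varepsilon_{2k}$ be the corresponding fraction in column $k$. Put
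$$
\varepsilon_1^2=\frac1p\sum_{i=1}^p\varepsilon_{1i}^2,\qquad \varepsilon_2^2=\frac1q\sum_{k=1}^q\varepsilon_{2k}^2 .
$$
These quantities are unknown and may be random. Entire rows or columns may be destroyed. We assume a known $\tau\in(0,1/2]$ such that the eigenvalues of $\Sigma_0$ and $\Psi_0$ lie in $[\tau,1/\tau]$.

We describe the procedure for rows. Write $N=nq$ and join the observations into $p\times N$ matrices $Y=(X_1,\dots,X_n)$ and $\tilde Y=(\tilde X_1,\dots,\tilde X_n)$. Let $U$ and $\tilde U$ be their sign matrices, with columns $u_k$ and $\tilde u_k$ and with $\operatorname{sign}(0)=1$.

Let $\mathcal R$ be the set of $p\times p$ correlation matrices with eigenvalues in $[\tau^2,\tau^{-2}]$. It contains the correlation matrix $R_0$ of $\Sigma_0$. Denote by $P_R$ the law of the sign of an $N(0,R)$ vector, and by $P_Rf$ the mean of $f$ under this law. The $u_k$ are dependent, but each has law $P_{R_0}$ whatever $\Psi_0$ is.

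Let $\mathcal F$ consist of the functions on $\{-1,1\}^p$ that satisfy
$$
|f(u)-f(v)|\le\sum_i c_i\,1(u_i\ne v_i)\quad\text{for some }c_i\ge0\text{ with }\sum_ic_i^2\le1 .
$$
Define $W(R,R')=\max_{f\in\mathcal F}(P_{R'}f-P_Rf)$, and choose maximizers $f_{RR'}$ with $f_{R'R}=-f_{RR'}$. The evidence for $R'$ against $R$ is
$$
T(R,R')=W(R,R')\Big\{\frac1N\sum_{k=1}^Nf_{RR'}(\tilde u_k)-\frac{P_Rf_{RR'}+P_{R'}f_{RR'}}2\Big\}.
$$
Note that $T(R',R)=-T(R,R')$.

For a graph $G$ on $p$ vertices, let $s_G$ be twice its number of edges. Among the $R\in\mathcal R$ whose inverse is supported on $G$ and the diagonal, take a maximal set $\mathcal N_G$ whose inverses are more than $\{(p+s_G)/N\}^{1/2}$ apart in Frobenius norm. Put $\mathcal N=\bigcup_G\mathcal N_G$ and
$$
h(s)=p+s\log\frac{ep^2}{p+s},\qquad \operatorname{pen}(R)=\frac{\lambda_0}N\min\{h(s_G):R\in\mathcal N_G\}.
$$
We estimate $R_0$ by a minimizer $\hat R$ over $\mathcal N$ of
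$$
g(R)=\max_{R'\in\mathcal N}\{T(R,R')-\operatorname{pen}(R')\}+\operatorname{pen}(R).\tag{3}
$$
This way of combining tests follows Birgé (2006) and Baraud (2021). What has to be shown is that the tests in $\mathcal F$ are powerful enough.

For a positive vector $v\in\mathbb R^q$, let $\operatorname{med}(v)$ be the median of the equal mixture of the laws of $|N(0,v_k^2)|$. The complete procedure is as follows.

1. Compute $\hat R$ from (3).
2. Let $\hat m_i$ be the median of $|\tilde Y_{i1}|,\dots,|\tilde Y_{iN}|$, moved to the nearest point of $J=[\tau/2,1/\tau]$. With $\hat M=\operatorname{diag}(\hat m_i)$, put $\check\Omega=\hat M^{-1}\hat R^{-1}\hat M^{-1}$.
3. Apply Steps 1 and 2 to the transposed observations, obtaining medians $\hat m'\in J^q$ and a matrix $\check\Gamma$.
4. Report $\hat\Omega=p\check\Omega/\operatorname{tr}\check\Omega$, $\hat\Gamma=q\check\Gamma/\operatorname{tr}\check\Gamma$ and $\hat\Upsilon=\operatorname{med}(\hat m')^2\,\check\Gamma\otimes\check\Omega$.

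Step 1 is an exhaustive search. A convex alternative replaces $\hat R^{-1}$ by
$$
\hat\Theta=\mathop{\arg\min}_{\tau^2I\preceq\Theta\preceq\tau^{-2}I}\Big[\operatorname{tr}\{\sin(\pi\hat K/2)\Theta\}-\log|\Theta|+\lambda\sum_{i\ne j}|\theta_{ij}|\Big],\tag{4}
$$
where $\hat K=\tilde U\tilde U^T/N$ and the sine acts entrywise. This is a pairwise robust graphical LASSO with a spectral constraint. Its penalty will not be enlarged to cover the corruption.

## 3. ASYMPTOTICS

The results are finite-sample bounds for $n\ge1$ and $p,q\ge2$, so they apply along any sequence of problems. We keep only the first condition of Leng and Tang (2012).

**A1.** The eigenvalues of $\Sigma_0$ and $\Psi_0$ lie in $[\tau,1/\tau]$.

Throughout, $c$ and $C$ are positive constants depending only on $\tau$, and $\lambda_0$ is a sufficiently large constant of the same kind. We write $\|\cdot\|$ for the Euclidean or operator norm. Set
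$$
r_1=\frac1{nq}\Big(1+\frac{s_1}p\log\frac{ep^2}{p+s_1}\Big),\qquad
r_2=\frac1{np}\Big(1+\frac{s_2}q\log\frac{eq^2}{q+s_2}\Big).
$$

The factors are identified only up to scale. Our targets are $\Omega_0^\circ=p\Omega_0/\operatorname{tr}\Omega_0$, $\Gamma_0^\circ=q\Gamma_0/\operatorname{tr}\Gamma_0$ and the product $\Gamma_0\otimes\Omega_0$. The convention $\omega_{11}=1$ is unsuitable for uniform bounds, even on clean data. The pairs $(I,I)$ and $(\operatorname{diag}\{1,(1+a)^{-1}I_{p-1}\},(1+a)I)$ differ only in the variance of the first row. Under that convention, the loss for $\Gamma_0$ therefore cannot fall below order $1/(nq)$, however large $p$ is.

**Theorem 1.** [Rate of convergence] Under Condition A1, for every corruption mechanism,
$$
\frac{\mathbb E\|\hat\Omega-\Omega_0^\circ\|_F^2}p\le C\min(1,r_1+\mathbb E\varepsilon_1^2),\qquad
\frac{\mathbb E\|\hat\Gamma-\Gamma_0^\circ\|_F^2}q\le C\min(1,r_2+\mathbb E\varepsilon_2^2),
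$$
and
$$
\frac{\mathbb E\|\hat\Upsilon-\Gamma_0\otimes\Omega_0\|_F^2}{pq}\le C(r_1+r_2+\mathbb E\varepsilon_1^2+\mathbb E\varepsilon_2^2).
$$

On clean data, $r_1$ is at most of the order in (1). The bound for each factor holds even when the other cannot be estimated consistently.

To see the gain under corruption, take $n=1$, $p=q$ and average degree $s_1/p=p^{1/2}$. The clean rate $p^{-1/2}\log p$ is retained when $p^{3/4}$ cells of every row are overwritten. At that level, the term $(1+s_1/p)\varepsilon^2$ from an entrywise analysis does not tend to zero.

If $n\ge2$, each cell position may also be passed through its own unknown strictly increasing function before corruption. This covers an unknown mean matrix and nonparanormal models such as that of Ning and Liu (2013). Differences within $\lfloor n/2\rfloor$ disjoint pairs have the signs of matrix normal observations, and each $\varepsilon_{1i}$ at most triples. By (A.3) below, Step 1 then estimates $R_0^{-1}$, which determines the partial correlations, at the same rate.

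The next theorem shows that neither term of the rate can be reduced.

**Theorem 2.** [Minimax lower bound] Let $\log p\le nq$, $0\le s_1\le p(p-1)$ and $0\le\varepsilon\le1$. For every estimator $\hat\Omega$,
$$
\sup\frac{\mathbb E\|\hat\Omega-\Omega_0^\circ\|_F^2}p\ge c\min(1,r_1+\varepsilon^2).
$$
Here $\Psi_0=I$. The supremum is over $\Omega_0$ satisfying A1 with at most $s_1$ nonzero off-diagonal entries, and over mechanisms with $\max_i\varepsilon_{1i}\le\varepsilon$. The same statement holds for columns.

Thus (2) is the minimax rate, and the clean rate survives exactly when $\varepsilon=O(r_1^{1/2})$. Theorem 1 depends on the following inequality.

**Theorem 3.** [Coupling inequality] For all $p$ and all $R,R'\in\mathcal R$,
$$
W(R,R')=\min\Big\{\sum_{i=1}^p\mathbb P(u_i\ne v_i)^2\Big\}^{1/2},
$$
where the minimum is over couplings of $u\sim P_R$ and $v\sim P_{R'}$. Moreover,
$$
c\|R-R'\|_F\le W(R,R')\le C\|R-R'\|_F .
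$$

This coupling distance, and upper bounds for it, go back to Marton (1996). The new part is the lower bound. Comparing pairs of coordinates gives only $|r_{ij}-r'_{ij}|\le\pi\{\mathbb P(u_i\ne v_i)+\mathbb P(u_j\ne v_j)\}$, which loses a factor $p^{1/2}$ in Frobenius norm.

Finally, exhaustive search is unnecessary when the positions are random. The inserted values may still depend on all the data.

**Theorem 4.** [Convex estimation] Assume A1, and let $\varepsilon,\eta\in[0,1]$. Suppose that cells are flagged independently of each other and of the clean data, each with probability at most $\varepsilon$. All flagged cells, and at most $\eta npq$ further cells, may be altered arbitrarily. Use (4) with $\lambda=\lambda_0(\ell/N)^{1/2}$, where $\ell\ge1$. Then
$$
\frac{\mathbb E\|\hat\Omega-\Omega_0^\circ\|_F^2}p\le C\Big(\frac{p+s_1\ell+p^2e^{-\ell}}{npq}+\varepsilon^2+\eta\Big).
$$
The lower bound of Theorem 2 also holds for these mechanisms with $\eta=0$.

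The choice $\ell=\log\{ep^2/(p+s_1)\}$ makes the first term $O(r_1)$. The choice $\ell=\log(ep)$ needs no knowledge of $s_1$, and it has the same order when $s_1\le p^{2-\delta}$ for a fixed $\delta>0$.

## 4. CONCLUSION

We have found the minimax Frobenius rate for each factor of a sparse matrix graphical model under adversarial cellwise corruption. Up to constants, the price of corruption does not depend on the graph or on the dependence along the other axis.

The constants depend on $\tau$, which the estimators use, and we have not optimized them or studied the procedures numerically. The estimator of Theorem 1 is not computationally efficient. For fully adversarial positions, our convex guarantee is linear rather than quadratic in the corrupted fraction.

## APPENDIX

We use the bounded differences and Gaussian concentration inequalities (Boucheron, Lugosi, and Massart 2013), and the lemmas of Assouad and Fano (Tsybakov 2009). We also use the Gaussian Poincaré and logarithmic Sobolev inequalities in the following form. If $x$ is the image of a standard normal vector under a $\beta$-Lipschitz map, then for smooth $F$,
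$$
\operatorname{Var}F(x)\le\beta^2\,\mathbb E\|\nabla F\|^2,\qquad
\operatorname{Ent}F(x)\le\frac{\beta^2}2\,\mathbb E\frac{\|\nabla F\|^2}F,\tag{A.1}
$$
where $F>0$ in the second inequality and $\operatorname{Ent}F=\mathbb EF\log F-\mathbb EF\log\mathbb EF$. Mutual information is denoted by $I(\cdot\,;\cdot)$, and $\nu=\tau/\sqrt2$.

**Lemma 1.** Let $V$ be a centered normal vector whose covariance has eigenvalues in $[\tau^2,\tau^{-2}]$. Suppose that $F$ changes by at most $c_l$ when coordinate $l$ changes, and put $\beta^2=\sum_lc_l^2$. For standard normal $\xi$, the function $\bar F(v)=\mathbb EF(v+\nu\xi)$ is $(\beta/\nu)$-Lipschitz. For all real $a$,
$$
\mathbb E\exp[a\{F(V)-\mathbb EF(V)\}]\le\exp(Ca^2\beta^2).
$$

*Proof.* The total variation distance between $N(v,\nu^2)$ and $N(v',\nu^2)$ is at most $|v-v'|/\nu$. Hence $|\partial_l\bar F|\le c_l/\nu$. As in Barber and Kolar (2018), write $V=V'+\nu\xi$ with independent normal summands. Apply the bounded differences inequality given $V'$, and then Gaussian concentration to $\bar F(V')$. ∎

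### Proof of Theorem 1

We use Theorem 3, whose proof below does not depend on this one.

*Step 1: correlations.* Let $G_0$ be the graph of $\Omega_0$, which is also that of $R_0^{-1}$. Choose $R^*\in\mathcal N_{G_0}$ with $\|R^{*-1}-R_0^{-1}\|_F^2\le(p+s_1)/N$. By Theorem 3, $W(R,R')$ is comparable to $\|R^{-1}-R'^{-1}\|_F$ on $\mathcal R$.

For $R\in\mathcal N$, put $W_R=W(R^*,R)$ and
$$
Z_R=\frac1N\sum_kf_{R^*R}(u_k)-P_{R_0}f_{R^*R},\qquad
\Xi=\max_{R\in\mathcal N}\{W_RZ_R-W_R^2/8-\operatorname{pen}(R)\}_+ .
$$
Corruption changes the sample mean of any $f\in\mathcal F$ by at most $\sum_ic_i\varepsilon_{1i}\le\sqrt p\,\varepsilon_1$. With $b=\sqrt p\,\varepsilon_1+W(R_0,R^*)$, we obtain $T(R^*,R)\le W_R(b+Z_R)-W_R^2/2$. Since $W_Rb\le W_R^2/8+2b^2$,
$$
T(R^*,R)-\operatorname{pen}(R)\le-W_R^2/4+2b^2+\Xi .
$$
Therefore $g(R^*)\le2b^2+\Xi+\operatorname{pen}(R^*)$. Taking $R'=R^*$ in (3) and using antisymmetry gives $g(\hat R)\ge W_{\hat R}^2/4-2b^2-\Xi-\operatorname{pen}(R^*)$. Hence
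$$
W_{\hat R}^2\le16b^2+8\Xi+8\operatorname{pen}(R^*).\tag{A.2}
$$

Lemma 1 applies to $\operatorname{vec}Y$ with differences $c_i/N$, so $\mathbb P(Z_R>z)\le e^{-cNz^2}$ for $z>0$. Also $(w/8+y/w)^2\ge w^2/64+y/4$ for $w,y>0$. Thus, for $x>0$,
$$
\mathbb P(\Xi>x)\le e^{-cNx}\sum_Ge^{-c\lambda_0h(s_G)}\sum_{R\in\mathcal N_G}\exp(-cN\|R^{-1}-R^{*-1}\|_F^2).
$$
Put $d=p+s_G$. A volume comparison shows that at most $(1+2j)^d$ of the inverses from $\mathcal N_G$ lie within $j(d/N)^{1/2}$ of $R^{*-1}$. The inner sum is therefore at most
$$
\sum_{j\ge1}\{(1+2j)e^{-c(j-1)^2}\}^d\le C^d .
$$
There are at most $(ep^2/s)^{s/2}\le e^{h(s)}$ graphs with $s_G=s$, and $h(s)\ge p+s$. For large $\lambda_0$, it follows that $\mathbb P(\Xi>x)\le e^{-cNx}$ and $\mathbb E\Xi\le C/N$. As $h(s_1)/N=pr_1$, (A.2) yields
$$
\mathbb E\|\hat R^{-1}-R_0^{-1}\|_F^2\le Cp(r_1+\mathbb E\varepsilon_1^2).\tag{A.3}
$$

*Step 2: scales.* Let $\sigma_{ii}$ and $\psi_{kk}$ be the diagonal entries of $\Sigma_0$ and $\Psi_0$. Put $\gamma=\operatorname{med}(\psi_{11}^{1/2},\dots,\psi_{qq}^{1/2})$ and $m_i=\gamma\sigma_{ii}^{1/2}\in J$. The empirical distribution function $\hat F_i$ of the clean $|Y_{ik}|$ has a mean $F_i$ with $F_i(m_i)=1/2$ and $F_i'\ge c$ on $J$.

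If $\hat m_i>m_i+x$ with $x>0$, then $m_i+x\in J$ and
$$
\hat F_i(m_i+x)\le1/2+\varepsilon_{1i}\le F_i(m_i+x)-cx+\varepsilon_{1i}.
$$
The lower tail is symmetric. Lemma 1 gives
$$
\mathbb P(|\hat m_i-m_i|>x)\le\mathbb P(\varepsilon_{1i}\ge cx/2)+2e^{-cNx^2}.
$$
Integrating, with $M=\operatorname{diag}(m_i)$,
$$
\mathbb E\|\hat M-M\|_F^2\le Cp(N^{-1}+\mathbb E\varepsilon_1^2).\tag{A.4}
$$

*Step 3: assembly.* We have $M^{-1}R_0^{-1}M^{-1}=\gamma^{-2}\Omega_0$. All the matrices involved have eigenvalues in $[c,C]$. On such matrices, multiplication, inversion and trace normalization are Lipschitz in Frobenius norm, and the normalized loss is bounded. The first claim follows from (A.3) and (A.4). The second follows by transposition.

The column medians have targets $m'_k=\gamma'\psi_{kk}^{1/2}$ for a constant $\gamma'$. Thus $\check\Gamma$ estimates $\gamma'^{-2}\Gamma_0$, and $\operatorname{med}(m')=\gamma\gamma'$. Implicit differentiation bounds the partial derivatives of $\operatorname{med}$ by $C/q$ on $J^q$, so
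$$
|\operatorname{med}(\hat m')-\gamma\gamma'|^2\le C\|\hat m'-m'\|^2/q .
$$
The last claim follows from the triangle inequality and $\|A\otimes B\|_F=\|A\|_F\|B\|_F$. ∎

### Proof of Theorem 2

Put $m=\lfloor p/2\rfloor$. For $\theta\in\{0,1\}^m$ and $a\le1/4$, take
$$
\Omega_0=\operatorname{diag}(1+a\theta_1,1-a\theta_1,\dots,1+a\theta_m,1-a\theta_m),
$$
with a final entry 1 if $p$ is odd. Its trace is $p$. With $a=cN^{-1/2}$ and no corruption, Assouad's lemma gives the lower bound $c/N$.

Next let $\varepsilon>0$ and $a=\varepsilon/4$. When $\theta_j=1$, the adversary couples each of the $2N$ cells in the $j$th pair of rows maximally, and independently, with a standard normal variable. Each disagrees with probability at most $a$. The adversary substitutes these variables if at most $\varepsilon N$ disagree, which has probability at least $1/2$ by Markov's inequality. The pairs remain independent, and neighboring $\theta$ give observed laws at total variation distance at most $1/2$. Assouad's lemma gives $c\varepsilon^2$.

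It remains to obtain $c\min\{1,s_1\ell/(pN)\}$, where $\ell=\log\{ep^2/(p+s_1)\}$. We may assume that $s_1\ell/p$ exceeds a large constant, since otherwise $c/N$ suffices. Then $p$ and $s_1$ are large. Put
$$
k=\lfloor\min(s_1/2,m^2/200)\rfloor\ge cs_1,\qquad d=\lceil4k/m\rceil .
$$

Build a bipartite graph on $m+m$ vertices by adding $k$ edges one at a time, avoiding vertices that already have degree $d$. Each step has at least $(3m/4)^2-k\ge m^2/2$ choices, so at least $\{m^2/(2k)\}^k$ graphs arise. At most $2^k(2em^2/k)^{k/2}$ of them share more than $k/2$ edges with a given one. We can therefore select
$$
\{m^2/(32ek)\}^{k/2}\ge e^{ck\ell}
$$
graphs, any two of which differ in at least $k$ edges.

Every bipartite graph of maximum degree at most $d$ has a signed adjacency matrix $Z$ with $\|Z\|\le2\sqrt d$ (Marcus, Spielman, and Srivastava 2015). For each selected graph take $\Omega_0=I+aZ$, where $a=c_0\min\{(\ell/N)^{1/2},d^{-1/2}\}$ and $c_0$ is small.

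These matrices belong to the class, have trace $p$, and have squared distances at least $2a^2k$. The Kullback–Leibler divergence of each sample law from that with $\Omega_0=I$ is at most $CNa^2k\le Cc_0^2k\ell$. Fano's lemma gives the lower bound
$$
ca^2k/p\ge c\min\{s_1\ell/(pN),\,s_1/p,\,1\}.
$$
Since $\ell\le2N$, the middle term can be dropped. ∎

### Proof of Theorem 3

We first construct the substitute for a quadratic form. The recursion below has the form used in the Parisi formula (Panchenko 2013). The potential $\phi$ fixes a marginal distribution, as in entropy projection (Csiszár 1975).

**Lemma 2.** Let $(t,v)$ be a random pair with $v\in\mathbb R^p$ bounded, and let $x=v+\xi$ with $\xi$ an independent standard normal vector. Suppose that, given $t$, $\operatorname{Ent}F(x)\le\mathbb E(\|\nabla F\|^2/F)$ for all smooth $F>0$. Let $B$ be symmetric, with positive and negative parts $B_+$ and $B_-$, and assume
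$$
\alpha:=\|B_+\|_F\ge\|B_-\|_F,\qquad\alpha>0,\qquad\|B\|^2I(t;x)\le\alpha^2/16 .
$$
Then there is a smooth $f$ with bounded Hessian such that
$$
\sup\|\nabla f\|\le\alpha,\qquad\sum_i\sup|\partial_if|^2\le(40\alpha)^2,\qquad\langle B,\mathbb E\nabla^2f(x)\rangle\ge\alpha^2/16 .
$$

*Proof. Step 1: construction.* Write $B_+=\sum_{j=1}^ra_je_je_j^T$ with orthonormal $e_j$ and $a_1\ge\dots\ge a_r>0$. For $z\in\{-1,1\}^r$, let $\zeta(z)=\sum_ja_jz_je_j$, so that $\|\zeta\|=\alpha$.

For uniform $z$, put $\rho_i^2=\mathbb E\zeta_i^2$. Then $\sum_i\rho_i^2=\alpha^2$ and $\mathbb E\zeta_i^4\le3\rho_i^4$. Let $y_i(z)$ be $\zeta_i(z)$ truncated to $[-40\rho_i,40\rho_i]$. The inequality $(|a|-b)_+\le a^2/(4b)$ gives
$$
\mathbb E\|y-\zeta\|^2\le(\alpha/40)^2\quad\text{for uniform }z.\tag{A.5}
$$

Given $\phi:\{-1,1\}^r\to\mathbb R$, define
$$
F_r(x,z)=\langle y(z),x\rangle+\phi(z),\qquad
F_{j-1}(x,z_{<j})=4a_j\log\sum_{z_j=\pm1}\exp\frac{F_j(x,z_{\le j})}{4a_j},
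$$
and let $f=F_0$. Given $(t,v,\xi)$, draw $z_1,\dots,z_r$ in turn with probabilities
$$
\omega(z_j\mid x,z_{<j})=\exp\{(F_j-F_{j-1})/(4a_j)\}.
$$

Differentiating the recursion in $x$ gives $\nabla F_j=\mathbb E(y\mid x,z_{\le j})$. In particular, $\nabla f=\mathbb E(y\mid x)$, which proves both gradient bounds. The vectors $d_j=\nabla F_j-\nabla F_{j-1}$ are martingale differences given $x$, so $\sum_j\mathbb E\|d_j\|^2\le\alpha^2$. Differentiation also gives
$$
\nabla^2f=\sum_j\frac{\mathbb E(d_jd_j^T\mid x)}{4a_j},\qquad
\nabla\log\omega(z_{\le j}\mid x)=\sum_{l\le j}\frac{d_l}{4a_l},\qquad
\frac{\partial f}{\partial\phi(z)}=\omega(z\mid x).\tag{A.6}
$$

Choose $\phi$ to minimize $\mathbb Ef(x)$ subject to $\sum_z\phi(z)=0$. A minimizer exists because $f(x)\ge\max\phi-\alpha\|x\|$. By the last identity in (A.6), $\mathbb E\omega(z\mid x)$ is then constant in $z$. Thus $z$ is uniform, and (A.5) applies.

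*Step 2: the signs remain unpredictable.* Let $\mu_l=\mathbb E(z_l\mid x,z_{<l})$. Since $z$ is uniform, the chain rule and Pinsker's inequality give $\frac12\sum_{l\le j}\mathbb E\mu_l^2\le I(x;z_{\le j})$. Data processing gives
$$
I(x;z_{\le j})\le I(t;x)+I(x;z_{\le j}\mid t).
$$
The last term is the average over $t$ of $\sum_{z_{\le j}}\operatorname{Ent}\omega(z_{\le j}\mid x)$. By the assumed entropy inequality, it is at most $\mathbb E\|\nabla\log\omega(z_{\le j}\mid x)\|^2$. By (A.6) and orthogonality of the $d_l$,
$$
\frac12\sum_{l\le j}\mathbb E\mu_l^2\le I(t;x)+\sum_{l\le j}\frac{\mathbb E\|d_l\|^2}{16a_l^2}.
$$
Multiply by $a_j^2-a_{j+1}^2\ge0$, with $a_{r+1}=0$, and sum over $j$. The result is
$$
\sum_la_l^2\,\mathbb E\mu_l^2\le2a_1^2I(t;x)+\frac18\sum_l\mathbb E\|d_l\|^2\le\frac{\alpha^2}4.\tag{A.7}
$$

*Step 3: the Hessian.* Since $a_l\ge a_j$ for $j\ge l$, (A.6) gives
$$
\langle B_+,\mathbb E\nabla^2f\rangle=\sum_{l,j}\frac{a_l}{4a_j}\mathbb E\langle e_l,d_j\rangle^2
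\ge\frac14\sum_l\sum_{j\ge l}\mathbb E\langle e_l,d_j\rangle^2
=\frac14\sum_l\mathbb E\operatorname{Var}(\langle e_l,y\rangle\mid x,z_{<l}).
$$
Because $\langle e_l,\zeta\rangle=a_lz_l$, the $l$th expected variance is at least
$$
\tfrac12a_l^2(1-\mathbb E\mu_l^2)-\mathbb E\langle e_l,y-\zeta\rangle^2 .
$$
By (A.5) and (A.7), $\langle B_+,\mathbb E\nabla^2f\rangle\ge(3/32-1/6400)\alpha^2$.

For the negative part, Gaussian integration by parts, $B_-\zeta=0$ and (A.5) give
$$
\langle B_-,\mathbb E\nabla^2f\rangle=\mathbb E\langle B_-\xi,\nabla f(x)\rangle
=\mathbb E\langle B_-\xi,\mathbb E(y-\zeta\mid x)\rangle\le\alpha^2/40 .
$$
Finally, $3/32-1/6400-1/40>1/16$. ∎

We now prove the theorem. For fixed weights $c_i\ge0$, Kantorovich duality identifies the largest value of $P_{R'}f-P_Rf$ with the minimum of $\sum_ic_i\mathbb P(u_i\ne v_i)$ over couplings. Maximizing over the weights and applying the minimax theorem gives the formula for $W$.

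For the upper bound, apply Lemma 1 to $F=f\circ\operatorname{sign}$. We have $P_Rf=\mathbb E\bar F\{(R-\nu^2I)^{1/2}\xi\}$. The function $\bar F$ is $\nu^{-1}$-Lipschitz, and the square root is Lipschitz in Frobenius norm on matrices $\succeq\nu^2I$. The bound follows.

For the lower bound, fix a coupling and put $\delta_i=\mathbb P(u_i\ne v_i)$ and $\Delta=R'-R$. We must show that $\|\Delta\|_F\le C\|\delta\|$. Two small constants $\delta_0$ and $\kappa$, depending only on $\tau$, will be chosen at the end.

*Step 1: small entries.* Each row of $\Delta$ has norm at most $\tau^{-2}$. The rows and columns with $\delta_i>\delta_0$ therefore contribute at most $2\tau^{-4}\delta_0^{-2}\|\delta\|^2$ to $\|\Delta\|_F^2$. Deleting them preserves the eigenvalue bounds. We may thus assume that $\max_i\delta_i\le\delta_0$, and also that $\Delta\ne0$. The identity $\mathbb Eu_iu_j=(2/\pi)\arcsin r_{ij}$ then gives $|\Delta_{ij}|\le2\pi\delta_0$.

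*Step 2: smoothing the signs.* For $t\in[0,1]$, let $R_t=R+t\Delta$ and $u\sim P_{R_t}$. Given $u$, draw independent $w_i$ with densities $(2+u_iw)/4$ on $[-1,1]$. Write $\mathbb E_t$ for the resulting expectation. Since $\mathbb E(w_i\mid u)=u_i/6$,
$$
\mathbb E_tw_iw_j=\frac{\arcsin r_{t,ij}}{18\pi},\qquad i\ne j.\tag{A.8}
$$

Represent $u$ as the sign of $V+\nu\xi'$, with $V\sim N(0,R_t-\nu^2I)$ and $\xi'$ independent standard normal. Given $V$, the $w_i$ are independent with densities $[2+\{2\Phi(V_i/\nu)-1\}w]/4$, where $\Phi$ is the normal distribution function. These densities are at least $1/4$. Inverting their distribution functions, we may write $w_i=\chi(V_i,g_i)$, where $g$ is an independent standard normal vector and $\chi$ is smooth with bounded derivatives. In particular, $w$ is a $C$-Lipschitz image of a standard normal vector.

Let $D=\operatorname{diag}\{\partial_1\chi(V_i,g_i)\}$, so that $\|D\|\le C$. As $\Delta$ has zero diagonal, the Gaussian interpolation formula gives, for smooth $F$,
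$$
\frac d{dt}\mathbb E_tF(w)=\frac12\mathbb E_t\langle D\Delta D,\nabla^2F(w)\rangle.\tag{A.9}
$$
Take $F=w_iw_j$ and use (A.8). This shows that $B_t=\mathbb E_t(D\Delta D)$ has off-diagonal entries $\Delta_{ij}/\{18\pi(1-r_{t,ij}^2)^{1/2}\}$. Since $|r_{t,ij}|\le1-\tau^2$,
$$
\|B_0\|_F\ge c\|\Delta\|_F,\qquad\|B_t-B_0\|_F\le C\delta_0\|\Delta\|_F.\tag{A.10}
$$
Choose $B=\pm B_0$ so that $\alpha=\|B_+\|_F\ge\|B_-\|_F$. Then $\alpha\ge c\|\Delta\|_F$.

*Step 3: the conditions of Lemma 2.* Let $t$ be uniform on $[0,1]$ and $x=\kappa w+\xi$, with $\xi$ independent standard normal. Given $t$, the vector $x$ is a $(1+C\kappa^2)^{1/2}$-Lipschitz image of a standard normal vector. For small $\kappa$, (A.1) gives the required entropy inequality.

To meet the information condition, replace $R$ and $R'$ by block diagonal matrices with $m$ copies, and the coupling by $m$ independent copies. This multiplies $\|\Delta\|_F^2$, $\|\delta\|^2$ and $\alpha^2$ by $m$. It changes neither $\|B\|$ nor the inequality to be proved.

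Let $\bar t$ be $t$ rounded down to a multiple of $1/m$. Comparing the normal laws at $t$ and $\bar t$ gives, in terms of the original $\Delta$,
$$
I(t;x)\le\log m+m\,\mathbb E\,\mathrm{KL}\{N(0,R_t),N(0,R_{\bar t})\}\le\log m+C\|\Delta\|_F^2/m .
$$
For large $m$, therefore, $\|B\|^2I(t;x)\le\alpha^2/16$. We keep the same notation for the enlarged problem and take $f$ from Lemma 2.

*Step 4: comparing the endpoints.* Let $\tilde f(v)=\mathbb Ef(v+\xi)$. Gaussian integration by parts and Bessel's inequality, applied to each $\partial_kf$, give $\|\nabla^2\tilde f\|_F^2\le\alpha^2$ and $\|\nabla^3\tilde f\|_F^2\le2\alpha^2$ everywhere.

Put $H_t=\mathbb E_t\nabla^2\tilde f(\kappa w)$. Then $\|H_t\|_F\le\alpha$, and the Poincaré inequality applied to each entry gives
$$
\mathbb E_t\|\nabla^2\tilde f(\kappa w)-H_t\|_F^2\le C\kappa^2\alpha^2 .
$$
By (A.9) and (A.10),
$$
\Big|\frac d{dt}\mathbb E_tf(x)-\frac{\kappa^2}2\langle B_0,H_t\rangle\Big|\le C\kappa^2(\kappa+\delta_0)\alpha^2,
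$$
where $C$ does not depend on $\kappa$, $\delta_0$ or $m$. Now $\int_0^1H_t\,dt=\mathbb E\nabla^2f(x)$. Choosing $\kappa$ and $\delta_0$ small and integrating, Lemma 2 yields
$$
|\mathbb E_1f(x)-\mathbb E_0f(x)|\ge\kappa^2\alpha^2/64 .
$$

On the other hand, extend the coupling of $u$ and $v$ by using the same $\xi$, and the same $w_i$ whenever $u_i=v_i$. This gives
$$
|\mathbb E_1f(x)-\mathbb E_0f(x)|\le2\kappa\sum_i\delta_i\sup|\partial_if|\le80\kappa\alpha\|\delta\| .
$$
Hence $c\|\Delta\|_F\le\alpha\le5120\|\delta\|/\kappa$. ∎

### Proof of Theorem 4

Write $|A|_1=\sum_{i\ne j}|a_{ij}|$, let $\circ$ be the entrywise product, and define
$$
\Lambda(S)=\sup\{\langle S,A\rangle-\|A\|_F^2-\lambda|A|_1:\ \|A\|\le1,\ \operatorname{diag}A=0\}.
$$
This function is convex, nonnegative and invariant under transposition. It satisfies
$$
\Lambda(S)\le\frac14\sum_{i\ne j}(|s_{ij}|-\lambda)_+^2,\qquad\Lambda(GH^T)\le\|G\|_F\|H\|_F.\tag{A.11}
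$$

*Step 1: reduction.* Let $K=(2/\pi)\arcsin R_0$, entrywise, and $\Delta=\hat\Theta-R_0^{-1}$. Strong convexity on the constraint set gives
$$
\frac{\tau^4}2\|\Delta\|_F^2\le-\langle\sin(\pi\hat K/2)-R_0,\Delta\rangle-\lambda|\Delta|_1+2\lambda\sqrt{s_1}\|\Delta\|_F .
$$
Here $\sin(\pi\hat K/2)-R_0=(\pi/2)Q\circ(\hat K-K)$, where $Q=\int_0^1\cos[\pi\{K+t(\hat K-K)\}/2]\,dt$. The matrix $Q$ has zero diagonal and entries bounded by one.

Entrywise multiplication by a correlation matrix does not increase the operator norm. Expanding the cosine, as in Wegkamp and Zhao (2016), gives $\|Q\circ\Delta\|\le\cosh(\pi/2)\|\Delta\|\le3\tau^{-2}$. Taking $A=-\tau^2Q\circ\Delta/3$ in the definition of $\Lambda$, we obtain
$$
\|\Delta\|_F^2\le C\big[s_1\lambda^2+\Lambda\{b_0(\hat K-K)\}\big],\qquad b_0=3\pi/(2\tau^2).\tag{A.12}
$$

*Step 2: a moment bound.* Call $v\in\mathbb R^d$ $\beta$-sub-Gaussian if $\mathbb Ee^{\langle a,v\rangle}\le e^{\beta^2\|a\|^2/2}$ for all $a$. When $\beta=1$, averaging over normal $a$ gives $\mathbb Ee^{\|v_S\|^2/4}\le2^{|S|/2}$ for every index set $S$. Expanding the product below therefore gives
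$$
\mathbb E\exp\Big\{\frac14\sum_j(|v_j|-2\sqrt\ell)_+^2\Big\}\le\mathbb E\prod_j(1+e^{-\ell}e^{v_j^2/4})\le\exp(\sqrt2\,de^{-\ell}).\tag{A.13}
$$

*Step 3: products.* Let $L$ be the $p\times N$ matrix of flags, and let $\varsigma$ be an independent matrix of independent random signs. Define the sets of $p\times N$ matrices
$$
\mathcal D(L)=\{D:|D_{ik}|\le L_{ik}\},\qquad
\mathcal E=\{E:|E_{ik}|\le1,\ \|E\|_F^2\le(\varepsilon^2+\eta)pN\},
$$
and put $\rho=p(\varepsilon^2+\eta)+p^2e^{-\ell}/N$.

Call a pair $(\mathcal G,\mathcal H)$ of possibly random sets *small* if, for each fixed $b>0$ and all $\lambda_0$ large in terms of $b$ and $\tau$,
$$
\mathbb E\sup_{G\in\mathcal G,\,H\in\mathcal H}\Lambda(bGH^T/N)\le C_b\,\rho .
$$
This property is symmetric. A single matrix stands for a one-point set. We need four facts.

(i) $(\mathcal E,\mathcal E)$ is small, by (A.11).

(ii) $(\mathcal E,Z)$ is small if $\operatorname{vec}Z$ is $\beta$-sub-Gaussian with $\beta\le C$. This includes $Z=\varsigma\circ L$ and, by Lemma 1, $Z=U$. To prove it, let
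$$
\Xi'=\sup_{\|w\|\le1}\sum_j\{|(Zw)_j|-4\beta\sqrt\ell\}_+^2 .
$$
The sum is convex in $w$, and the unit ball lies in the convex hull of $5^N$ vectors of length 2. By (A.13) and Jensen's inequality, $\mathbb E\Xi'\le C(N+pe^{-\ell})$. Rows of $E\in\mathcal E$ have length at most $\sqrt N$. For $\lambda_0\ge4b\beta$, (A.11) then gives $\Lambda(bEZ^T/N)\le b^2\|E\|_F^2\,\Xi'/N^2$, as required.

(iii) $(\varsigma\circ L,H)$ is small if $H$ has entries in $[-1,1]$ and $\varsigma$ is independent of $(L,H)$. Each entry of $(\varsigma\circ L)H^T/N$ is $N^{-1/2}$-sub-Gaussian, so (A.11) and (A.13) with $d=1$ apply. With Lemma 1, the same argument gives $\mathbb E\Lambda\{b(UU^T/N-K)\}\le C_b\rho$.

(iv) Let $\mathcal H$ be bounded and independent of $(L,\varsigma)$. If $(\mathcal E,\mathcal H)$ and $(\varsigma\circ L,\mathcal H)$ are small, then so is $(\mathcal D(L),\mathcal H)$.

The proof of (iv) adapts an argument of Rudelson and Vershynin (2007) for random submatrices. We have
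$$
\sup_{D\in\mathcal D(L)}\langle DH^T,A\rangle=\sum_{i,k}L_{ik}|(AH)_{ik}| .
$$
Split $L=\mathbb EL+(L-\mathbb EL)$, and give each part half of $\|A\|_F^2+\lambda|A|_1$. The first part is controlled by $(\mathcal E,\mathcal H)$ with $2b$ in place of $b$. In the second, symmetrization replaces $L-\mathbb EL$ by $2\varsigma\circ L$. The absolute values are then removed one at a time by the contraction inequality $\mathbb E\sup(F+\varsigma_0|G|)\le\mathbb E\sup(F+\varsigma_0G)$, valid for a random sign $\varsigma_0$. What remains is controlled by $(\varsigma\circ L,\mathcal H)$ with $4b$ in place of $b$.

*Step 4: conclusion.* Let $(L',\varsigma')$ be an independent copy of $(L,\varsigma)$. By (i)–(iv), $\mathcal D(L)$ forms a small pair with each of $U$, $\mathcal E$ and $\varsigma'\circ L'$. By (iv) again, $(\mathcal D(L),\mathcal D(L'))$ is small.

Let $D_S$ be $D$ with its rows outside $S$ set to zero. Off the diagonal, $DD^T$ is the average of $4D_SD_{S^c}^T$ over all row sets $S$. Also $(L_S,L_{S^c})$ has the law of $(L_S,L'_{S^c})$. Convexity therefore gives
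$$
\mathbb E\sup_{D\in\mathcal D(L)}\Lambda(bDD^T/N)\le C_b\rho .
$$

Now write $\tilde U=U+2D+2E$ with $D\in\mathcal D(L)$ and $E\in\mathcal E$. Expanding $\hat K-K$ produces nine terms, each of which has been bounded. By convexity, $\mathbb E\Lambda\{b_0(\hat K-K)\}\le C\rho$. Only finitely many values of $b$ were used, all depending only on $\tau$.

Combine this with (A.12), (A.4) and $\mathbb E\varepsilon_1^2\le2(\varepsilon^2+N^{-1}+\eta)$. The upper bound follows as in Step 3 of the proof of Theorem 1.

For the lower bound, the uncorrupted constructions in Theorem 2 still apply. Also, the $N(0,1)$ density dominates $1-\varepsilon$ times the $N\{0,(1+\varepsilon)^{-1}\}$ density. Let $\Omega_0$ be diagonal, with $\lfloor p/2\rfloor$ entries equal to $1+\varepsilon$ and the others equal to 1. Refilling flagged cells can then reproduce exactly the clean law with $\Omega_0=I$. The two normalized targets are at squared distance at least $cp\varepsilon^2$, which gives the lower bound $c\varepsilon^2$. ∎

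## REFERENCES

Alqallaf, F., Van Aelst, S., Yohai, V. J., and Zamar, R. H. (2009), "Propagation of Outliers in Multivariate Data," *The Annals of Statistics*, 37, 311–331.

Baraud, Y. (2021), "Tests and Estimation Strategies Associated to Some Loss Functions," *Probability Theory and Related Fields*, 180, 799–846.

Barber, R. F., and Kolar, M. (2018), "ROCKET: Robust Confidence Intervals via Kendall's Tau for Transelliptical Graphical Models," *The Annals of Statistics*, 46, 3422–3450.

Birgé, L. (2006), "Model Selection via Testing: An Alternative to (Penalized) Maximum Likelihood Estimators," *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 42, 273–325.

Boucheron, S., Lugosi, G., and Massart, P. (2013), *Concentration Inequalities*, Oxford: Oxford University Press.

Csiszár, I. (1975), "I-Divergence Geometry of Probability Distributions and Minimization Problems," *The Annals of Probability*, 3, 146–158.

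Franks, C., Oliveira, R., Ramachandran, A., and Walter, M. (2021), "Near Optimal Sample Complexity for Matrix and Tensor Normal Models via Geodesic Convexity," arXiv:2110.07583.

Leng, C., and Tang, C. Y. (2012), "Sparse Matrix Graphical Models," *Journal of the American Statistical Association*, 107, 1187–1200.

Liu, J., Lu, Z., Zhou, L., Feng, L., and Wang, Z. (2025), "Tensor Elliptical Graphic Model," arXiv:2508.00333.

Loh, P.-L., and Tan, X. L. (2018), "High-Dimensional Robust Precision Matrix Estimation: Cellwise Corruption Under ε-Contamination," *Electronic Journal of Statistics*, 12, 1429–1467.

Lyu, X., Sun, W. W., Wang, Z., Liu, H., Yang, J., and Cheng, G. (2020), "Tensor Graphical Model: Non-Convex Optimization and Statistical Inference," *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 42, 2024–2037.

Marcus, A. W., Spielman, D. A., and Srivastava, N. (2015), "Interlacing Families I: Bipartite Ramanujan Graphs of All Degrees," *Annals of Mathematics*, 182, 307–325.

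Marton, K. (1996), "A Measure Concentration Inequality for Contracting Markov Chains," *Geometric and Functional Analysis*, 6, 556–571.

Ning, Y., and Liu, H. (2013), "High-Dimensional Semiparametric Bigraphical Models," *Biometrika*, 100, 655–670.

Öllerer, V., and Croux, C. (2015), "Robust High-Dimensional Precision Matrix Estimation," arXiv:1501.01219.

Panchenko, D. (2013), *The Sherrington–Kirkpatrick Model*, New York: Springer.

Rudelson, M., and Vershynin, R. (2007), "Sampling From Large Matrices: An Approach Through Geometric Functional Analysis," *Journal of the ACM*, 54, Article 21.

Sun, H., and Khare, K. (2025), "High Dimensional Convergence Rates for Sparse Precision Estimators for Matrix-Variate Data," arXiv:2507.01741.

Tsybakov, A. B. (2009), *Introduction to Nonparametric Estimation*, New York: Springer.

Wang, L., and Gu, Q. (2017), "Robust Gaussian Graphical Model Estimation With Arbitrary Corruption," in *Proceedings of the 34th International Conference on Machine Learning*.

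Wegkamp, M., and Zhao, Y. (2016), "Adaptive Estimation of the Copula Correlation Matrix for Semiparametric Elliptical Copulas," *Bernoulli*, 22, 1184–1226.

Zhou, S. (2014), "Gemini: Graph Estimation With Matrix Variate Normal Instances," *The Annals of Statistics*, 42, 532–562.
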